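# On the Augustin Mean as the Limit of Minimizing Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a theorem of Cheng and Nakiboğlu. On a channel with a countably generated output σ-algebra, every input distribution with finite Augustin information of order $\alpha\in(0,\infty)$ has a unique Augustin mean, and this mean is a fixed point of the Augustin operator. The proof shows that mass can be removed from the average of two distinct output distributions while keeping the conditional Rényi divergence at most the average of its two values. This makes minimizing sequences Cauchy in total variation and gives existence and uniqueness together, also for $\alpha=\infty$. For finite orders, two one-parameter perturbations of the minimizer then determine its null sets and prove its invariance.

## I. Introduction

The random coding, sphere packing, and strong converse exponents of memoryless channels with composition or cost constraints can all be written in terms of the Augustin information [2]–[4]. For a channel $W$ and an input distribution $p$, it is

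$$I_\alpha(p;W)\triangleq\inf_{q\in\mathcal P(\mathcal Y)}D_\alpha(W\|q|p),\tag{1}$$

where $\mathcal P(\mathcal Y)$ is the set of probability measures on the output space. A minimizer is called an Augustin mean. No general formula for it is available unless $\alpha=1$, so its existence needs an argument.

Compactness supplies one when the output set or the support of $p$ is finite [2], [4]. Cheng and Nakiboğlu [1] settled the general case, assuming only that the output σ-algebra is countably generated and that (1) is finite. They obtain existence by moving the problem to an $L^\tau$ space and applying the Banach–Saks property. They obtain uniqueness from strict convexity, and invariance from a descent inequality for a family of tilted Augustin operators.

We prove their theorem, namely [1, Lemmas 5 and 7], under the same hypotheses and without these tools. In §II we fix the notation and describe the measure $q_{\widetilde p}$ to which the mean is equivalent. In §III we derive existence and uniqueness (Lemma 3) from one elementary inequality. This part covers $\alpha=\infty$, for which [1] asserts only existence. In §IV we prove the remaining assertions, which concern finite orders (Lemma 5). In §V we compare the argument with earlier ones and identify the ideas taken from them.

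## II. Preliminaries

Throughout, $W$ is a transition probability from $(\mathscr X,\mathcal X)$ to $(\mathscr Y,\mathcal Y)$, the σ-algebra $\mathcal Y$ is countably generated, and $X$ has distribution $p\in\mathcal P(\mathcal X)$. We write $\mathcal M^+(\mathcal Y)$ for the finite measures, $\|\cdot\|$ for the total variation norm, and $g\mu$ for the measure with density $g$ with respect to $\mu$. Thus $\|g\mu\|=\int|g|\,d\mu$. The symbols $\prec$, $\sim$, and $\perp$ denote absolute continuity, equivalence, and singularity.

Given $w\in\mathcal P(\mathcal Y)$ and $\mu\in\mathcal M^+(\mathcal Y)$, let $\ell_\mu$ be the $w$-density of the $w$-absolutely continuous part of $\mu$. The measure $w$ will be clear from the context. We have $\ell_{\mu+\sigma}=\ell_\mu+\ell_\sigma$ and $\ell_{g\mu}=g\ell_\mu$, $w$-a.s. Also, $\ell_\mu=0$ $w$-a.s. iff $\mu\perp w$, and $\ell_\mu>0$ $w$-a.s. iff $w\prec\mu$.

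**Definition 1.** The order $\alpha$ Rényi divergence is

$$D_\alpha(w\|\mu)\triangleq\begin{cases}\frac1{\alpha-1}\ln \mathbf E_w[\ell_\mu^{1-\alpha}]&\alpha\in(0,1)\cup(1,\infty)\\ -\mathbf E_w[\ln\ell_\mu]&\alpha=1\\ -\ln\operatorname{ess\,inf}_w\ell_\mu&\alpha=\infty,\end{cases}$$

with $\ln0=-\infty$ and $0^r=\infty$ for $r<0$. The conditional Rényi divergence is $D_\alpha(W\|\mu|p)\triangleq\mathbf E_p[D_\alpha(W(X)\|\mu)]$.

This is the usual definition, since $\ell_\mu=\frac{d\mu}{d\nu}/\frac{dw}{d\nu}$ $w$-a.s. for any dominating $\nu$. Jensen's inequality gives $D_\alpha(w\|\mu)\ge-\ln\|\mu\|$.

As in [1], countable generation serves only to make the integrals over $x$ meaningful. It ensures that the $\mu$-density of the $\mu$-absolutely continuous part of $W(x)$ has a version jointly measurable in $(x,y)$, namely the martingale limit along a refining sequence of finite partitions generating $\mathcal Y$.

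We abbreviate

$$F(\mu)\triangleq D_\alpha(W\|\mu|p),\qquad I\triangleq I_\alpha(p;W).$$

Since $F(c\mu)=F(\mu)-\ln c$ for $c>0$ and $F(0)=\infty$,

$$F(\mu)\ge I-\ln\|\mu\|\ge I+1-\|\mu\|\qquad\forall\mu\in\mathcal M^+(\mathcal Y).\tag{2}$$

Definition 1 also shows that

$$F(\mu+\sigma)=F(\mu)\qquad\text{if }\sigma\perp W(x)\ \ p\text{-a.s.}\tag{3}$$

Let $q_p\triangleq\mathbf E_p[W(X)]$ be the output distribution. Let $W_\sim(x)$ be the $q_p$-absolutely continuous part of $W(x)$ and, following [1], put

$$q_{\widetilde p}\triangleq\mathbf E_p[W_\sim(X)]\le q_p.$$

This measure tells us exactly when (3) applies.

**Lemma 1.** *A measure $\sigma\in\mathcal M^+(\mathcal Y)$ satisfies $\sigma\perp W(x)$ $p$-a.s. iff $\sigma\perp q_{\widetilde p}$.*

*Proof.* A $q_p$-null set is null for $q_{\widetilde p}$ and for $p$-almost every $W(x)$. Hence the $q_p$-singular part of $\sigma$ affects neither condition, and we may assume $\sigma=gq_p$. With $G=\{g>0\}$, the two conditions read $W_\sim(G|x)=0$ $p$-a.s. and $q_{\widetilde p}(G)=0$. These are equivalent by the definition of $q_{\widetilde p}$. ∎

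## III. Existence and Uniqueness of the Augustin Mean

By (2), a measure $m$ with $F(m)$ close to $I$ cannot have mass much below one. From two probability measures we build an $m$ that is as good as they are on average, and whose missing mass controls the distance between them. Let

$$\kappa\triangleq\begin{cases}\alpha(1-\alpha)/2&\alpha\in(0,1)\\ 1/2&\alpha\in[1,\infty].\end{cases}$$

**Lemma 2.** *If $\alpha\in(0,\infty]$ and $I<\infty$, then for all $q_0,q_1\in\mathcal P(\mathcal Y)$*

$$\tfrac\kappa2\|q_0-q_1\|^2\le F(q_0)+F(q_1)-2I.\tag{4}$$

*Proof.* Let $s=(q_0+q_1)/2$. Then $q_0=(1+u)s$ and $q_1=(1-u)s$ for a function $u$ with $|u|\le1$. Put

$$m\triangleq(1-\kappa u^2)s.$$

We claim that

$$2D_\alpha(w\|m)\le D_\alpha(w\|q_0)+D_\alpha(w\|q_1)\qquad\forall w\in\mathcal P(\mathcal Y).\tag{5}$$

For $\alpha\ge1$, the bound $1-u^2/2\ge\sqrt{1-u^2}$ gives $\ell_m\ge\sqrt{\ell_{q_0}\ell_{q_1}}$. This implies (5), directly for $\alpha\in\{1,\infty\}$ and by the Cauchy–Schwarz inequality for $\alpha\in(1,\infty)$.

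For $\alpha<1$, let $r=1-\alpha$. The binomial coefficients $\binom r{2k}$ are negative for $k\ge1$, and $\binom r2=-\kappa$. Hence

$$\frac{(1+u)^r+(1-u)^r}2\le1-\kappa u^2\le(1-\kappa u^2)^r.$$

Multiplying by $\ell_s^r$ and integrating, we get

$$\mathbf E_w[\ell_m^r]\ge\frac{\mathbf E_w[\ell_{q_0}^r]+\mathbf E_w[\ell_{q_1}^r]}2\ge\sqrt{\mathbf E_w[\ell_{q_0}^r]\,\mathbf E_w[\ell_{q_1}^r]},$$

which is (5).

Now average (5) over $w=W(X)$ and apply (2):

$$\frac{F(q_0)+F(q_1)}2-I\ \ge\ 1-\|m\|=\kappa\int u^2ds\ \ge\ \kappa\Big(\int|u|\,ds\Big)^2=\frac\kappa4\|q_0-q_1\|^2.\qquad∎$$

**Lemma 3.** *Let $\alpha\in(0,\infty]$, let $\mathcal Y$ be countably generated, and let $I_\alpha(p;W)<\infty$. Then exactly one $q_{\alpha,p}\in\mathcal P(\mathcal Y)$ satisfies*

$$D_\alpha(W\|q_{\alpha,p}|p)=I_\alpha(p;W).$$

*Every minimizing sequence for (1) converges to it in total variation, and $q_{\alpha,p}\prec q_{\widetilde p}\prec q_p$.*

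*Proof.* Let $q_n\in\mathcal P(\mathcal Y)$ satisfy $F(q_n)\to I$. By (4) the sequence is Cauchy in total variation, so it has a limit $q\in\mathcal P(\mathcal Y)$. The Rényi divergence is lower semicontinuous:

$$D_\alpha(w\|q)\le\liminf_n D_\alpha(w\|q_n)\qquad\forall w\in\mathcal P(\mathcal Y).\tag{6}$$

This is standard [5, Thm. 15], and the Appendix recalls the proof. Fatou's lemma now gives $F(q)\le I$, so $q$ is a minimizer. By (4) there is no other.

Let $\sigma$ be the $q_{\widetilde p}$-singular part of $q$. Lemma 1, (3), and (2) give $I=F(q-\sigma)\ge I+\|\sigma\|$. Thus $\sigma=0$. ∎

## IV. Fixed Point Properties of the Augustin Mean

In this section $\alpha\in(0,\infty)$. Let $\mathscr Q_{\alpha,p}\triangleq\{s\in\mathcal P(\mathcal Y):F(s)<\infty\}$.

**Definition 2.** Let $s\in\mathscr Q_{\alpha,p}$. For every $x$ with $D_\alpha(W(x)\|s)<\infty$, and hence $p$-a.s., the tilted channel is the probability measure

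$$W_\alpha^s(x)\triangleq e^{(1-\alpha)D_\alpha(W(x)\|s)}\,\ell_s^{1-\alpha}\,W(x),$$

where $\ell_s$ is taken relative to $w=W(x)$. In particular $W_1^s(x)=W(x)$. The Augustin operator maps $s$ to

$$\mathtt T_{\alpha,p}(s)\triangleq\mathbf E_p[W_\alpha^s(X)].$$

The next lemma collects the uses of Jensen's inequality in [4, Lemma 13] and [1, Lemmas 6 and 7] into one statement.

**Lemma 4.** *Let $s\in\mathscr Q_{\alpha,p}$ and $v=\mathtt T_{\alpha,p}(s)$. If $g:\mathscr Y\to[0,\infty)$ is integrable with respect to both $s$ and $v$, then*

$$D_{1\wedge\alpha}(v\|gv)\le F(gs)-F(s)\le D_{1\vee\alpha}(v\|gv).\tag{7}$$

*Proof.* Let $Y$ be the output of the channel $W_\alpha^s$ with input $X$, so that $Y$ has distribution $v$. For $\alpha\ne1$, put $Z=g(Y)^{1-\alpha}$. Since $\ell_{gs}=g\ell_s$,

$$D_\alpha(W(X)\|gs)-D_\alpha(W(X)\|s)=\tfrac1{\alpha-1}\ln\mathbf E[Z|X]\quad\text{a.s.}\tag{8}$$

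Jensen's inequality gives

$$\mathbf E[\ln Z]\le\mathbf E\big[\ln\mathbf E[Z|X]\big]\le\ln\mathbf E[Z].$$

After division by $\alpha-1$, these three terms are $D_1(v\|gv)$, $F(gs)-F(s)$, and $D_\alpha(v\|gv)$. Each is well defined in $(-\infty,\infty]$, because $gv$ and $gs$ are finite measures and $F(s)<\infty$. The division reverses the inequalities exactly when $\alpha<1$, so (7) follows.

For $\alpha=1$, the left side of (8) equals $-\mathbf E[\ln g(Y)|X]$, whose mean is $D_1(v\|gv)$. ∎

**Lemma 5.** *Let $\alpha\in(0,\infty)$, let $\mathcal Y$ be countably generated, and let $I_\alpha(p;W)<\infty$. Then:*

*(a) $q_{\alpha,p}\sim q_{\widetilde p}$.*

*(b) $\mathtt T_{\alpha,p}(q_{\alpha,p})=q_{\alpha,p}$.*

*(c) For all $q\in\mathcal P(\mathcal Y)$,*

$$D_{1\wedge\alpha}(q_{\alpha,p}\|q)\le D_\alpha(W\|q|p)-I_\alpha(p;W)\le D_{1\vee\alpha}(q_{\alpha,p}\|q).$$

*(d) The only fixed point $s$ of $\mathtt T_{\alpha,p}$ with $q_{\widetilde p}\prec s$ is $q_{\alpha,p}$.*

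*Proof.* Write $q_*=q_{\alpha,p}$.

(a) Let $\sigma$ be the $q_*$-singular part of $q_{\widetilde p}$. In view of Lemma 3, we need only show that $\sigma=0$. It suffices to prove that $\sigma\perp W(x)$ $p$-a.s., because Lemma 1 then gives $\sigma\perp q_{\widetilde p}$, while $\sigma\le q_{\widetilde p}$.

For $\alpha\ge1$ this is immediate, since $F(q_*)<\infty$ forces $W(x)\prec q_*$ $p$-a.s.

For $\alpha<1$, we add a small multiple of $\sigma$ to $q_*$. Let $A_x(\mu)\triangleq\mathbf E_{W(x)}[\ell_\mu^{1-\alpha}]$, which lies in $[0,1]$ when $\|\mu\|\le1$. Since $\sigma\perp q_*$, we have $\ell_\sigma\ell_{q_*}=0$ $W(x)$-a.s. So for $t\in(0,1]$,

$$A_x(q_*+t\sigma)=A_x(q_*)+t^{1-\alpha}A_x(\sigma)\ge A_x(q_*)\big(1+t^{1-\alpha}A_x(\sigma)\big).$$

Using (2), and $\ln(1+z)\ge z/2$ for $z\in[0,1]$, we get

$$I-t\le F(q_*+t\sigma)\le I-\frac{t^{1-\alpha}}{2(1-\alpha)}\,\mathbf E_p[A_X(\sigma)].$$

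Thus $\mathbf E_p[A_X(\sigma)]\le2t^\alpha$. Letting $t\downarrow0$ gives $A_x(\sigma)=0$, that is $\sigma\perp W(x)$, for $p$-almost every $x$.

(b) Let $v=\mathtt T_{\alpha,p}(q_*)$, fix $\mathscr E\in\mathcal Y$, and put $g_t=1+t\mathbb 1_{\mathscr E}$ for $|t|<1$. By (2) and (7),

$$-t\,q_*(\mathscr E)\le F(g_tq_*)-I\le\begin{cases}-v(\mathscr E)\ln(1+t)&\alpha\le1\\ \frac1{\alpha-1}\ln\big[1-v(\mathscr E)+v(\mathscr E)(1+t)^{1-\alpha}\big]&\alpha>1.\end{cases}$$

In both cases the right side is $-t\,v(\mathscr E)+O(t^2)$ as $t\to0$. Since $t$ may have either sign, $v(\mathscr E)=q_*(\mathscr E)$.

(c), (d) Let $s$ be a fixed point with $q_{\widetilde p}\prec s$. Decompose $q\in\mathcal P(\mathcal Y)$ as $q=gs+\sigma$ with $\sigma\perp s$. Then $\sigma\perp q_{\widetilde p}$, so $F(q)=F(gs)$ by Lemma 1 and (3). Also $D_\beta(s\|q)=D_\beta(s\|gs)$ for every order $\beta$. Hence (7), with $v=s$, reads

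$$D_{1\wedge\alpha}(s\|q)\le F(q)-F(s)\le D_{1\vee\alpha}(s\|q).$$

By (a) and (b) we may take $s=q_*$, which proves (c). For any such $s$ the left side is non-negative, so $s$ is a minimizer, and Lemma 3 gives (d). ∎

**Remark 1.** The density formula of [1] follows from (a) and (b). With $f=dq_{\alpha,p}/dq_p$, it states that

$$f^\alpha=\mathbf E_p\Big[\Big(\tfrac{dW_\sim(X)}{dq_p}\Big)^\alpha e^{(1-\alpha)D_\alpha(W(X)\|q_{\alpha,p})}\Big]\qquad q_p\text{-a.s.}\tag{9}$$

On $\{f>0\}$ this is (b) divided by $f^{1-\alpha}$. On $\{f=0\}$ both sides vanish by (a).

For $\alpha<1$, [1] proceeds in the other direction and deduces $q_{\widetilde p}\prec q_{\alpha,p}$ from (9). Invariance alone, however, gives (9) only on $\{f>0\}$. For instance, both point masses are fixed points on a binary symmetric channel with crossover probability in $(0,1)$. The perturbation in (a) supplies the further use of minimality that is needed.

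## V. Discussions

The existence proof in [1] restricts (1) to measures dominated by $q_p$ and lifts it to $L^\tau(q_p)$, with $\tau$ depending on $\alpha$. It then proves convexity and norm lower semicontinuity of the lifted functional and invokes the Banach–Saks property of uniformly convex spaces. Uniqueness requires a separate study of the equality case in the convexity of the divergence.

Here Lemma 2 reduces both questions to the completeness of the total variation metric and Fatou's lemma. It needs no change of space, no weak convergence, and no Cesàro means, and it shows that the minimizing sequence itself converges. For invariance, rescaling the minimizer on a single set is enough. The tilted Augustin operators and Pinsker's inequality are therefore not used. The descent inequality for those operators [1, Lemma 6] is of separate algorithmic interest, and we do not reprove it.

Several ingredients have precedents:

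- Proving that minimizing sequences are Cauchy by a midpoint inequality is the classical Hilbert space projection argument. Csiszár [6] used it for relative entropy.
- Geometric means were used for minimization over the second argument by Csiszár and Matúš [7] and by Kumar and Sundaresan [8].
- Kumar and Sason [9, Thm. 1] minimize the Rényi divergence over its first argument, using the power-mean mixtures of [5]. They use a Cauchy argument for $\alpha>1$ and weak compactness for $\alpha<1$. A finite-alphabet infinite-slope argument like the one in Lemma 5(a) appears in [9, Prop. 1].
- The Cauchy–Schwarz step in (5), and the use of linearity in the $(1-\alpha)$th power of the density, occur in [1, Appendix A], where they serve to prove convexity. Our binomial estimate is a scalar inequality of the kind underlying the uniform convexity of $L^\tau$.
- For finite alphabets, the relaxation (2) to unnormalized measures appears in [10, Lemma 5.2].

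What shortens the proof is keeping track of the mass $1-\|m\|$ saved at the midpoint and inserting it into (2).

Cheng and Nakiboğlu later gave another characterization of the Augustin information and mean [11]. We have not been able to consult its text. Our comparison is with [1], the only proof in this generality that we have seen.

## Appendix: Proof of (6)

Write $\ell_n=\ell_{q_n}$ and $\ell=\ell_q$, so that $\mathbf E_w|\ell_n-\ell|\le\|q_n-q\|\to0$.

For $\alpha<1$, let $r=1-\alpha$. Then $|\mathbf E_w[\ell_n^r]-\mathbf E_w[\ell^r]|\le\mathbf E_w[|\ell_n-\ell|^r]\le\|q_n-q\|^r$, so the divergences converge.

For $\alpha\ge1$, pass to a subsequence that attains the limit inferior and along which $\ell_n\to\ell$ $w$-a.s. If $\alpha\in(1,\infty)$, apply Fatou's lemma to $\ell_n^{1-\alpha}$. If $\alpha=1$, apply it to $\ell_n-\ln\ell_n\ge0$ and use $\mathbf E_w[\ell_n]\to\mathbf E_w[\ell]$. If $\alpha=\infty$, use $\ell\ge\limsup_n\operatorname{ess\,inf}_w\ell_n$, which holds $w$-a.s. ∎
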